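# Root-n Estimation of a Homogeneous Causal Treatment Effect Beyond the $n^{-1/4}$ Rate: A Sharp Threshold for Uniformly Smooth Nuisance Classes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The two-stage least-squares estimator of a homogeneous effect of a binary treatment is known to be asymptotically normal when the mean and propensity scores are estimated at about the rate $n^{-1/4}$. We add one penalized least-squares fit to the procedure and show that much slower rates can suffice. Suppose that the scores lie in a known, uniformly bounded ball of a $q$-uniformly smooth norm, $1<q\le2$, with worst-case Rademacher complexity $R_n$. Under moment and nondegeneracy conditions, the new estimator is $\sqrt n$-consistent and asymptotically normal, uniformly over all covariate distributions, whenever $R_n^q=o(n^{-1/2})$. The same holds for finite sums of such classes and of bounded classes with a finite uniform entropy integral. For every $q$, we construct a class showing that the condition cannot be relaxed to $R_n^q=O(n^{-1/2})$ for any estimator. For $q=2$, the condition is necessary and sufficient for each individual class.

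**KEYWORDS**

causal inference; partially linear model; penalized least squares; Rademacher complexity; uniform smoothness

## 1. Introduction

In an observational study, a treatment effect can be estimated only after adjusting for confounders whose influence is unknown. When the effect is homogeneous, the standard adjustment regresses the residual of the outcome on the residual of the treatment (Robinson, 1988). Zhang et al. (2023, Theorem 3.1) proved that this estimator is asymptotically normal for general first-stage estimators. They require empirical process conditions of Donsker type (their C1–C5), together with $L_2$ errors $O_p(n^{-1/4})$ for the mean score and $o_p(n^{-1/4})$ for the propensity score (their C6). Cross-fitting removes the empirical process conditions and allows the two rates to be traded against each other (Chernozhukov et al., 2018). When the scores are equally hard to estimate, the $n^{-1/4}$ requirement remains.

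Two lines of work go further. The first treats general function classes. Building on Gu et al. (2026), Gu (2026) obtained the error $n^{-1/2}+\delta_{a,\mu}\delta_{a,\pi}+\delta_s^2$, where $\delta_{a,\mu},\delta_{a,\pi}$ are approximation errors and $\delta_s$ is the stochastic error of the learner. This bound is unimprovable for generic classes; see Hu and Simchi-Levi (2026) for two learners. For equally hard scores, it still requires a class that can be learned at the rate $n^{-1/4}$.

The second line gets below that rate by linear approximation. Series estimators and higher-order corrections leave, as their main bias, the product of the errors outside a linear working space (Donald and Newey, 1994; Robins et al., 2008; Newey and Robins, 2018; Chernozhukov and Shi, 2026; Escanciano and Terschuur, 2026). This reaches the threshold $s>d/4$ for Hölder classes of order $s$ in $d$ dimensions, and the exponent $d/4$ is optimal (Robins et al., 2009). Nuisance classes other than Hölder classes are among the open problems listed by Kennedy (2022, Section 5.2).

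In this paper, we give a criterion that requires neither learnability at the rate $n^{-1/4}$ nor good linear approximation. We replace the squared first-stage error by the curvature of a convex penalty in the direction of that error. For the ball of a $q$-uniformly smooth norm, the criterion becomes
$$\sqrt n\,R_n^{\,q}\to0,$$
and we prove that this threshold is sharp for every $q\in(1,2]$. It moves from the Donsker order $R_n\asymp n^{-1/2}$, as $q\downarrow1$, to $n^{-1/4}$ at $q=2$.

The closest precedent that we know for such a dependence on geometry is Cai and Low (2005). They estimate a quadratic functional over $\ell_q$ bodies in the Gaussian sequence model by coordinatewise thresholding, and find an elbow at smoothness $1/(2q)$. Our argument needs no basis, no Gaussian errors and no knowledge of the covariate distribution.

Section 2 describes the method, Section 3 states the theorems, and Section 4 gives two examples. All three theorems are proved in the appendix.

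## 2. Method

### 2.1. Notation and Causal Assumptions

We observe $n$ independent copies of $(A,Y,X)$, where $A\in\{0,1\}$ is the treatment, $Y$ is the outcome, and $X$ takes values in a measurable space $\mathcal X$. The mean and propensity scores are $m(X)=E(Y|X)$ and $\pi(X)=E(A|X)$. Under consistency, mean ignorability and homogeneity, the treatment effect $\tau$ satisfies
$$Y=m(X)+\tau V+\epsilon,\qquad V=A-\pi(X),\qquad E(\epsilon|A,X)=0; \tag{1}$$
see Zhang et al. (2023, equation (3)). Fix $B\ge8$, and let $\mathcal P$ be the set of laws satisfying (1) and
$$|\tau|\le B,\qquad E(\epsilon^2|A,X)\le B,\qquad E|\epsilon|^3\le B,\qquad E(V^2\epsilon^2)\ge1/B .$$
These conditions imply $EV^2\ge B^{-2}$. The propensity score need not be bounded away from 0 or 1.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. For $x\in\mathcal X^n$, we put $f_x=(f(x_1),\dots,f(x_n))$. The symbol $L$ denotes a vector of independent Laplace variables with density $e^{-|z|/2}/4$. As is customary, suprema and selections are assumed measurable.

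A *penalty* is an even, convex, lower semicontinuous function $J:\mathbb R^n\to[0,\infty]$ with $J(0)=0$. Its conjugate is $J^*(z)=\sup_u\{\langle z,u\rangle-J(u)\}$. We measure its curvature in the direction $f$ by
$$\Omega_J(f)=\sup_{u:\,J(u)<\infty}\{J(u+f)+J(u-f)-2J(u)\},\qquad \omega_J(f)=\inf_g\{\Omega_J(g)+|f-g|^2\}.$$
In particular, $\omega_J(f)\le\min\{\Omega_J(f),|f|^2\}$.

### 2.2. Motivation

The bias of the two-stage estimator consists of inner products $\langle f,g\rangle$ of first-stage errors. Bounding them by $|f|^2+|g|^2$ leads to the $n^{-1/4}$ condition. Now let $r(y)$ be the residual from a least-squares fit to $y$ with penalty $J$. We show in Lemma A.1 that, for every $y$,
$$|\langle r(y+f)-r(y),g\rangle|\le\omega_J(f)+\omega_J(g). \tag{2}$$
The right side can be far smaller than $|f|^2+|g|^2$.

To use (2), we take $y$ to be the noise, and we need $r(y)$ to have mean zero. Since $r$ is odd, this holds for symmetric noise. Treatment residuals are skewed, so we first replace them by pseudo-residuals whose noise is symmetric up to a second-order error.

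### 2.3. Three-Stage Estimation

Assign the subjects to folds $I_1,I_2$ by independent fair coins. Let $\mathcal D_k$ be the $\sigma$-field generated by the split, all the covariates, and the observations outside $I_k$. Fix $c_0\in(0,1]$.

**Stage 1:** From $\mathcal D_k$, obtain fitted scores $\hat m_i$ and $\hat\pi_i\in[0,1]$ and weights $\hat c_i\in[c_0,1]$ for $i\in I_k$, and a penalty $J_k$ on $\mathbb R^{I_k}$. The default weights are $\hat c_i=1$.

**Stage 2:** Given the data, draw independent signs $\xi_i$ with mean $(A_i-\hat\pi_i)/2$ and independent exponential variables $Z_i$ with mean 2. Put $U_i=\xi_iZ_i$. On fold $k$, compute $\hat u=p_k(U)$, where
$$p_k(y)=\arg\min_u\Big\{\tfrac12\sum_{i\in I_k}\hat c_i(y_i-u_i)^2+J_k(u)\Big\}. \tag{3}$$

**Stage 3:** With $w_i=\hat c_i(A_i-\hat\pi_i-\hat u_i)$, set
$$\hat\tau=\frac{\sum_{i=1}^n w_i(Y_i-\hat m_i)}{\sum_{i=1}^n w_i(A_i-\hat\pi_i)} .$$

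With $\hat\epsilon_i=Y_i-\hat m_i-\hat\tau(A_i-\hat\pi_i)$, the variance estimator is
$$\hat\sigma^2=\frac{n\sum_i\hat c_i^2(A_i-\hat\pi_i)^2\hat\epsilon_i^2}{\{\sum_i\hat c_i(A_i-\hat\pi_i)^2\}^2}.$$

**Remark 1:** Obtaining debiasing weights from a convex program is an established idea (Armstrong et al., 2020; Hirshberg and Wager, 2021; Gu, 2026). So is undersmoothing (Newey and Robins, 2018). Randomized maps from Bernoulli variables to approximate location families occur in computational reductions (Ma and Wu, 2015). Here such a map is combined with (2) to control the bias of a nonlinear fit.

## 3. Asymptotic Properties

We begin with general first-stage estimators. Write $\Delta_k=(\pi(X_i)-\hat\pi_i)_{i\in I_k}$ and $\Gamma_k=(m(X_i)-\hat m_i)_{i\in I_k}$.

**Theorem 3.1.** *Let $P\in\mathcal P$ and $c:\mathcal X\to[c_0,1]$, both of which may depend on $n$. Suppose that, for $k=1,2$:*

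*A1. $|\Gamma_k|^2+\sum_{i\in I_k}\{\hat c_i-c(X_i)\}^2=o_p(n)$.*

*A2. $|p_k(L)|^2=o_p(n)$ when $L$ is independent of $\mathcal D_k$.*

*A3. For some constants $b_n\in(0,1]$,*
$$\omega_{J_k}(\Delta_k)+\omega_{J_k}(b_n\Gamma_k)+\sum_{i\in I_k}\Delta_{k,i}^4=o_p(b_n\sqrt n).$$

*Then*
$$\sqrt n(\hat\tau-\tau)=\frac{n^{-1/2}\sum_ic(X_i)V_i\epsilon_i}{E\{c(X)V^2\}}+o_p(1).$$
*Moreover, with $\sigma^2=E\{c(X)^2V^2\epsilon^2\}/[E\{c(X)V^2\}]^2$, we have $\sqrt n(\hat\tau-\tau)/\sigma\to_dN(0,1)$ and $\hat\sigma/\sigma\to_p1$.*

**Remark 2:** For $c=1$, $\sigma^2$ equals the variance $H\Sigma H^\top$ of Zhang et al. (2023). If also $\hat c_i=1$ and $J_k=\infty$ away from the origin, then $\hat u=0$, $\omega_{J_k}(f)=|f|^2$, and $\hat\tau$ is their estimator with cross-fitting. Suppose $\hat\pi$ and $\hat m$ have $L_2$ rates $\alpha_n\le\beta_n\to0$. Then A3 holds with $b_n=\alpha_n/\beta_n$ whenever $\alpha_n\beta_n=o(n^{-1/2})$. Thus, under our moment conditions, Theorem 3.1 contains the cross-fitted form of their theorem. With other penalties and $b_n=1$, the only explicit first-stage rate is $o_p(n^{-1/8})$ for $\hat\pi$, in the empirical $L_4$ norm.

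**Remark 3:** Let $\sigma_a^2(X)=E(\epsilon^2|A=a,X)$, and suppose these functions are bounded away from zero. For $c\propto\{(1-\pi)\sigma_1^2+\pi\sigma_0^2\}^{-1}$, the variance $\sigma^2$ is the efficiency bound of Chamberlain (1992) for model (1). Condition A1 asks only that these weights be estimated consistently.

We next identify classes for which A1–A3 can be met. For a class $\mathcal F$ of functions on $\mathcal X$, let $\mathcal P(\mathcal F)$ consist of the laws in $\mathcal P$ under which $m$ and $2\pi-1$ agree almost surely with members of $\mathcal F$. No other restriction is placed on the law of $X$. With independent uniform signs $\zeta_i$, put
$$R_n(\mathcal F)=\sup_{x\in\mathcal X^n}E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\zeta_if(x_i)\Big| .$$

For $1<q\le2$, we call $\mathcal F$ *$q$-smooth* if it is uniformly bounded and is the unit ball of a normed space of functions in which, for some $K<\infty$,
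$$\|f+g\|^q+\|f-g\|^q\le2\|f\|^q+K\|g\|^q\quad\text{for all }f,g. \tag{4}$$
This is the usual notion of $q$-uniform smoothness. For $1<p<\infty$, subspaces of real or complex $L_p$ satisfy (4) with $q=\min(p,2)$, and $K=2(p-1)$ works when $p\ge2$ (Ball et al., 1994).

We call a uniformly bounded class $\mathcal F$ *flat* if, for every $\eta>0$, all sufficiently large $n$ and all $x\in\mathcal X^n$, some penalty $J$ satisfies
$$\sup_{f\in\mathcal F}\Omega_J(f_x)\le\eta\sqrt n,\qquad pr\{J^*(L)>\eta n\}\le\eta. \tag{5}$$

Finally, a possibly randomized estimator $\tilde\tau$ is *uniformly normal over $\mathcal F$* if, for some bounded positive function $\sigma(P)$,
$$\sup_{P\in\mathcal P(\mathcal F)}\ \sup_z\big|pr_P\{\sqrt n(\tilde\tau-\tau)\le z\sigma(P)\}-\Phi(z)\big|\to0 .$$

**Theorem 3.2.**

*(a) The following classes are flat:*

- *(i) subsets, symmetric convex hulls and finite sums $\mathcal F_1+\dots+\mathcal F_j$ of flat classes;*
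- *(ii) every $q$-smooth class with $R_n(\mathcal F)^q=o(n^{-1/2})$;*
- *(iii) every uniformly bounded class with $\int_0^\infty\sup_Q\sqrt{\log N(t,\mathcal F,L_2(Q))}\,dt<\infty$, where $N$ is the covering number and $Q$ ranges over finitely supported laws.*

*(b) If $\mathcal F$ is flat, there are first-stage estimators and penalties, constructed from $\mathcal F$ and the data, for which A1–A3 hold along every sequence in $\mathcal P(\mathcal F)$. This is true for unit weights, and for any weights that are consistent in the sense of A1. With unit weights, $\hat\tau$ is uniformly normal over $\mathcal F$ with variance $E(V^2\epsilon^2)/(EV^2)^2$, and the coverage of the Wald interval converges uniformly to its nominal level.*

No estimator can improve the threshold in (ii).

**Theorem 3.3.** *Let $1<q\le2$.*

*(a) There is a $q$-smooth class on a countable set, with $R_n(\mathcal F)=O(n^{-1/(2q)})$, over which no estimator is uniformly normal.*

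*(b) For every sequence $a_n\to\infty$, there is a $q$-smooth class on a countable set, with $R_n(\mathcal F)=O(a_nn^{-1/(2q)})$, such that for every estimator $\tilde\tau$ and every $M<\infty$,*
$$\limsup_n\sup_{P\in\mathcal P(\mathcal F)}pr_P(\sqrt n|\tilde\tau-\tau|>M)\ge1/2 .$$

*(c) A 2-smooth class admits a uniformly normal estimator if and only if $R_n(\mathcal F)=o(n^{-1/4})$.*

**Remark 4:** Complexity alone does not decide whether uniformly normal estimation is possible. For $q$ near 1, the class in (a) has nearly the complexity of a Donsker class, and such estimation is impossible. It is possible over every 2-smooth class with the much larger complexity $n^{-1/4}/\log n$.

The testing argument behind Theorem 3.3, including the necessity in (c), is the familiar random-sign mixture argument (Robins et al., 2009). For (a) and (b), we thin the mixture to a random codebook, which plays the role of the sparse priors of Cai and Guo (2017). We then enclose the codebook in a small $q$-smooth ball by complex interpolation, in the manner of Pisier (1979).

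## 4. Examples

**Rough scores with jumps.** Let $\mathcal X=[0,1]^d$. Let $\mathcal H$ be a Hölder ball of order $s>d/4$, and let $\mathcal G$ be a fixed multiple of the symmetric convex hull of the indicators of half-spaces.

Choose a noninteger $s'\in(d/4,\min(s,d/2))$. Then choose $p\ge2$ so large that $s''=s'-d/p$ exceeds both $d/4$ and $\lfloor s'\rfloor$. The class $\mathcal H$ lies in a ball of the Sobolev–Slobodeckij space $W^{s',p}$. That ball is 2-smooth, because $W^{s',p}$ is isometric to a subspace of an $L_p$ space. It lies in a Hölder ball of order $s''$, so its complexity is $O(n^{-s''/d})=o(n^{-1/4})$. Half-spaces form a VC class, so $\mathcal G$ is flat by (iii) and (i). Hence Theorem 3.2 applies to $\mathcal H+\mathcal G$.

For $s<d/2$, no estimator learns this class uniformly at the rate $n^{-1/4}$ (Stone, 1982). For $d\ge5$, no linear space of dimension $n$ approximates it to that order under the uniform design, since the error is at least of order $n^{-1/d}$ (Barron, 1993, Theorem 6). The usual rate condition and the usual sieve condition therefore both fail.

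**Infinitely many grouped covariates.** Let $1<q\le2<p<\infty$, and let primes denote conjugate exponents. Let $\mathcal F$ consist of the linear functions with coefficients in the unit ball of the mixed-norm space $\ell_q(\ell_p)$, and let $\mathcal X$ be the unit ball of its dual $\ell_{q'}(\ell_{p'})$. This class is $q$-smooth. The dual space has Rademacher type $p'$, so $R_n=O(n^{-1/p})$. Theorem 3.2 applies whenever $p<2q$.

The class contains all sign patterns of height $N^{-1/p}$ on $N$ points. By Assouad's lemma, its worst-case learning rate is no faster than $n^{-1/(p+2)}$, which is slower than $n^{-1/4}$. Next, take the uniform design on the rows of an $N\times N$ Hadamard matrix, scaled by $N^{-1/q'}$, with one coordinate in each group. The class then contains $N$ orthogonal functions of norm $N^{-1/q'}$. For $q<4/3$, no space of dimension $N/2$ approximates all of them to order $N^{-1/4}$. Thus both conditions again fail, for example at $q=5/4$ and $p=9/4$.

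## 5. Final Remarks

One penalized fit to randomized treatment residuals extends least-squares inference for a homogeneous treatment effect well beyond the $n^{-1/4}$ rate, with the same limiting variance. The randomization has no first-order effect on the estimator.

The results have several limits. Theorem 3.2 takes the class as known. Its first-stage propensity estimator proves that A3 can be met, but is not designed for computation. For $q<2$, the threshold is sharp over the family of $q$-smooth classes, and we do not claim that it is necessary for each of them. The impossibility results concern uniform convergence. We have not studied finite-sample performance.

## Appendix

Constants $C$ may change from line to line. They may depend on $\mathcal F$ and $B$, but not on $n$, the design or $P$.

### Proof of Theorem 3.1

Fix a fold and drop the index $k$. Put $\Lambda=\mathrm{diag}(\hat c_i)$ and $|y|_\Lambda^2=\langle y,\Lambda y\rangle$. Let $e(y)$ be the minimum value in (3), and let $r(y)=\Lambda\{y-p(y)\}$.

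**Lemma A.1.** *The map $r$ is odd, is 1-Lipschitz and satisfies (2). The map $p$ is $c_0^{-1/2}$-Lipschitz, and $c_0|p(y)|^2\le2J^*(\Lambda y)$.*

*Proof.* We have $e(y)=\tilde e(\Lambda^{1/2}y)$, where $\tilde e$ is the Moreau envelope of $J\circ\Lambda^{-1/2}$. A Moreau envelope is convex and differentiable, and both its gradient and its proximal map are 1-Lipschitz. This gives $\nabla e=r$ and the two Lipschitz bounds. Since $e$ is even, $r$ is odd.

Using $p(y)\pm g$ as competitors in the problems that define $e(y\pm f)$, we get
$$e(y+f)+e(y-f)-2e(y)\le|f-g|^2+\Omega_J(g).$$
The left side is therefore at most $\omega_J(f)$. It equals $d_y(f)+d_y(-f)$, where
$$d_y(f)=e(y+f)-e(y)-\langle r(y),f\rangle\ge0 .$$
Hence $d_y(f)\le\omega_J(f)$ for all $y$ and $f$. Now
$$0\le d_y(f+g)=d_y(f)+d_{y+f}(g)+\langle r(y+f)-r(y),g\rangle .$$
Applying this to $g$ and to $-g$ proves (2).

Finally, compare $p(y)$ with $u=0$ in (3). Strong convexity gives
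$$\tfrac12|p(y)|_\Lambda^2\le\tfrac12|y|_\Lambda^2-e(y)=\sup_u\{\langle\Lambda y,u\rangle-\tfrac12|u|_\Lambda^2-J(u)\}\le J^*(\Lambda y).\qquad\square$$

**Lemma A.2.** *We can write $U=L+\Delta+D$, where $L$ is independent of $\mathcal D$ and $|D_i|\le\Delta_i^2/2$.*

*Proof.* Given $\mathcal D$, the $U_i$ are independent. With $\delta=\Delta_i/2\in[-1/2,1/2]$, the variable $U_i/2$ has density $\{1+\delta\,\mathrm{sign}(z)\}e^{-|z|}/2$. Its quantile function is
$$Q_\delta(t)=\begin{cases}\log\{2t/(1-\delta)\},&t\le(1-\delta)/2,\\ -\log\{2(1-t)/(1+\delta)\},&t\ge(1-\delta)/2.\end{cases}$$
Define $L_i=2Q_0\{Q_\delta^{-1}(U_i/2)\}$. Given $\mathcal D$, the vector $L$ has the required Laplace law.

Suppose $\delta\ge0$; the other case is symmetric. The difference $Q_\delta-Q_0$ equals $-\log(1-\delta)$ for $t\le(1-\delta)/2$, and equals $\log(1+\delta)$ for $t\ge1/2$. In between, it equals $\log(1+\delta)-\log\{4t(1-t)\}$, which is monotone. Both extreme values are within $\delta^2$ of $\delta$. Hence $|D_i|\le2\delta^2$. $\square$

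We now prove the theorem. By A3 and the Cauchy–Schwarz inequality, $|\Delta|^2=o_p(n)$. By A2 and the two lemmas,
$$|\hat u|\le|p(L)|+c_0^{-1/2}|\Delta+D|=o_p(\sqrt n).$$
Write $cV$ for the vector $(c(X_i)V_i)$. Since $A-\hat\pi=V+\Delta$, A1 gives
$$|w-cV|=o_p(\sqrt n). \tag{6}$$
Summing over the folds, we obtain
$$n^{-1}\sum_iw_i(A_i-\hat\pi_i)=E\{c(X)V^2\}+o_p(1), \tag{7}$$
and the expectation is at least $c_0B^{-2}$.

By (1), each fold contributes $\langle w,\epsilon+\Gamma-\tau\Delta\rangle$ to the numerator of $\hat\tau-\tau$. Condition on $\mathcal D$ and on the $A_i$ and $U_i$ of the fold. Then $w-cV$ is fixed, and the $\epsilon_i$ are independent and centered, with variances at most $B$. So (6) gives
$$\langle w,\epsilon\rangle=\langle cV,\epsilon\rangle+o_p(\sqrt n). \tag{8}$$

Next, $w=r(U)-\Lambda\{U-(A-\hat\pi)\}$. For a $\mathcal D$-measurable vector $h$ and $b>0$, it follows that
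$$\langle w,h\rangle=b^{-1}\langle r(U)-r(L),bh\rangle+\langle r(L),h\rangle-\langle U-(A-\hat\pi),\Lambda h\rangle .$$
Apply (2) from $L$ to $L+\Delta$, and again from $L+\Delta$ to $U$. Since $\omega_J(D)\le|D|^2$, the first term is at most
$$b^{-1}\Big\{\omega_J(\Delta)+\tfrac14\sum_i\Delta_i^4+2\omega_J(bh)\Big\}$$
in absolute value.

Given $\mathcal D$, the second term is an odd, $|h|$-Lipschitz function of $L$. It has mean zero. The law of $L$ satisfies the Poincaré inequality $var\,\phi(L)\le16E|\nabla\phi(L)|^2$ (Bobkov and Ledoux, 1997, after rescaling and tensorization), so its variance is at most $16|h|^2$. The third term has conditional mean zero and variance at most $8|h|^2$, because $E(U_i|\text{data})=A_i-\hat\pi_i$ and $E(U_i^2|\text{data})=8$.

Take $(h,b)=(\Gamma,b_n)$ and then $(h,b)=(\Delta,1)$. By A1 and A3, both $\langle w,\Gamma\rangle$ and $\langle w,\Delta\rangle$ are $o_p(\sqrt n)$. With (7), (8) and $|\tau|\le B$, this proves the expansion. Lyapunov's theorem gives the normal limit, since $E|cV\epsilon|^3\le B$ and $E(cV\epsilon)^2\ge c_0^2/B$.

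For the variance estimator, put $w_i^0=\hat c_i(A_i-\hat\pi_i)\in[-1,1]$. Then
$$\sum_i\{w_i^0\hat\epsilon_i-c(X_i)V_i\epsilon_i\}^2\le2\sum_i(\hat\epsilon_i-\epsilon_i)^2+2\sum_i\{w_i^0-c(X_i)V_i\}^2\epsilon_i^2=o_p(n).$$
For the first sum on the right, we used $\hat\epsilon-\epsilon=\Gamma-\tau\Delta-(\hat\tau-\tau)(A-\hat\pi)$. For the second, we conditioned as in (8). The weak law of large numbers now gives $\hat\sigma/\sigma\to_p1$. $\square$

### Proof of Theorem 3.2(a)

*(i)* The function $\Omega_J$ is even and convex, which proves the claim for hulls. The claim for subsets is immediate.

The second difference of $J$ at $u$ with step $2f$ is the sum of those with step $f$ at $u-f$, $u$, $u$ and $u+f$. This and convexity give
$$\Omega_J(2f)\le4\Omega_J(f),\qquad\Omega_J(f+g)\le2\Omega_J(f)+2\Omega_J(g). \tag{9}$$
Let $J_1,J_2$ satisfy (5) for $\mathcal F_1,\mathcal F_2$, with $\eta<1$. Each set $\{J_j^*\le\eta n\}$ is symmetric and convex and has positive measure. It is therefore a neighborhood of zero, and $J_j$ is coercive. Hence
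$$J(u)=\min_{u_1+u_2=u}\{J_1(u_1)+J_2(u_2)\} \tag{10}$$
is a penalty, and $J^*=J_1^*+J_2^*$. Moving only one of $u_1,u_2$ shows that $\Omega_J\le\min(\Omega_{J_1},\Omega_{J_2})$. By (9), $J$ satisfies (5) for $\mathcal F_1+\mathcal F_2$, with $4\eta$ in place of $\eta$.

*(ii)* Put $\kappa=1/(2q)$ and $\|z\|_*=\sup_{f\in\mathcal F}\langle z,f_x\rangle$. Write $L_i=\zeta_i\int_0^\infty1(|L_i|>t)\,dt$, and let $N_t=\#\{i:|L_i|>t\}$, so that $EN_t=ne^{-t/2}$. For each $\delta>0$, there is $C_\delta$ such that $jR_j\le\delta j^{1-\kappa}+C_\delta$ for all $j\ge1$. By the triangle and Jensen inequalities,
$$E\|L\|_*\le\int_0^\infty E(N_tR_{N_t})\,dt\le4\delta n^{1-\kappa}+C_\delta E\max_i|L_i| ,$$
where $R_0=0$. Thus $E\|L\|_*=o(n^{1-\kappa})$, uniformly in $x$.

Let $\|u\|_x=\inf\{\|f\|:f_x=u\}$. This is a norm on the subspace of attainable vectors, where it inherits (4), and it is infinite elsewhere. Take
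$$J(u)=\eta\sqrt n\,\|u\|_x^q .$$
Then $\Omega_J(f_x)\le K\eta\sqrt n$ for $f\in\mathcal F$. With $q'=q/(q-1)$,
$$J^*(z)=\sup_{t\ge0}\{t\|z\|_*-\eta\sqrt n\,t^q\}\le\|z\|_*^{q'}(\eta\sqrt n)^{1-q'} .$$
The right side is at most $\eta n$ when $\|z\|_*\le\eta n^{1-\kappa}$. For $z=L$, this event has probability tending to one, uniformly in $x$. Since $\eta$ is arbitrary, $\mathcal F$ is flat.

*(iii)* Fix $\eta\in(0,1)$ and $\delta>0$. Every $f_x$ is the sum of a point in a net, whose size $N_\delta$ does not depend on $n$ or $x$, and an element of
$$G=\{g\in(\mathcal F-\mathcal F)_x:|g|^2\le n\delta^2\}.$$
Let $J_1(u)=n^{-3/4}|u|^2$ on the span of the net, and $J_1=\infty$ elsewhere. Then $\Omega_{J_1}\le Cn^{1/4}$ on the net, and $EJ_1^*(L)\le2N_\delta n^{3/4}$.

Let $J_2$ be $\eta\sqrt n$ times the gauge of the closed convex hull of $G$. Then $\Omega_{J_2}\le2\eta\sqrt n$ on $G$. Also, $J_2^*(L)=0$ whenever $\sup_{g\in G}\langle L,g\rangle\le\eta\sqrt n$.

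To bound the probability of this event, condition on the $|L_i|$ and let $Q$ put mass $L_i^2/|L|^2$ at $x_i$. By the Cauchy–Schwarz inequality,
$$\sup_{g\in G}Qg^2\le C\delta\Big(n\sum_iL_i^4\Big)^{1/2}\Big/|L|^2 .$$
With probability tending to one, this is at most $C\delta$, and $|L|\le3\sqrt n$. Dudley's inequality then bounds the conditional mean of $\sup_G\langle L,g\rangle$ by
$$C\sqrt n\int_0^{C\sqrt\delta}\sup_Q\sqrt{\log N(t,\mathcal F-\mathcal F,L_2(Q))}\,dt .$$
For small $\delta$ and large $n$, Markov's inequality gives $pr\{J_2^*(L)\ne0\}\le\eta$. Combining $J_1$ and $J_2$ by (10) proves flatness. $\square$

### Proof of Theorem 3.2(b)

By (i), we may assume that $\mathcal F$ is symmetric and convex. Points $x_1,\dots,x_j$ are *$t$-shattered* if there are levels $l_i$ such that, for each subset of the indices, some $f\in\mathcal F$ has $f(x_i)\ge l_i+t$ on the subset and $f(x_i)\le l_i$ off it. Let $\mathrm{fat}(t)$ be the supremum of such $j$. Taking half-differences shows that, on a $t$-shattered set,
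$$\text{for each }v\in\{\pm1\}^j,\text{ some }f\in\mathcal F\text{ has }v_if(x_i)\ge t/2\text{ for all }i. \tag{11}$$

We use two published bounds. First, on any $n$ points and for $0<t\le1$, the class has a $t$-net in the maximum norm whose log-cardinality is at most
$$C\{1+\mathrm{fat}(t/C)\}\log^2(2n/t) \tag{12}$$
(Alon et al., 1997). Second, for every class, the integral of the square root of the uniform $L_2$ entropy is at most $C\int_0^\infty\sqrt{\mathrm{fat}(t)}\,dt$ (Rudelson and Vershynin, 2006, Theorem 1.2). Applying this to the restriction of $\mathcal F$ to $n$ points, and using Dudley's inequality, gives
$$R_n(\mathcal F)\le Cn^{-1/2}\int_0^\infty\sqrt{\min\{n,\mathrm{fat}(t)\}}\,dt . \tag{13}$$

**Lemma A.3.** *If $\mathcal F$ is flat, then $\mathrm{fat}(t)\le Ct^{-4}$ for $0<t\le1$.*

*Proof.* Suppose that $j$ points are $t$-shattered, with $j$ large. Take $J$ from (5) with $\eta=1/4$. Summing second differences gives $J(af_x)\le a^2\Omega_J(f_x)/2$ for every positive integer $a$. By (11), with $v_i=\mathrm{sign}(L_i)$,
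$$J^*(L)\ge\frac{at}2\sum_i|L_i|-\frac{a^2\sqrt j}{8}.$$
With positive probability, $J^*(L)\le j/4$ and $\sum_i|L_i|\ge j$. Taking $a=\lceil j^{1/4}\rceil$ gives $t\le\frac32j^{-1/4}$. $\square$

The next estimator is a multiscale version of the minimum distance method of Yatracos (1985).

**Lemma A.4.** *There are $\mathcal D_k$-measurable values $\hat\pi_i\in[0,1]$, with $2\hat\pi-1$ the restriction of a member of $\mathcal F$, such that*
$$\sum_{i=1}^n\{\hat\pi_i-\pi(X_i)\}^4\le Cn^{1/3}\log^2n$$
*with probability tending to one, uniformly over $\mathcal P(\mathcal F)$.*

*Proof.* Condition on the vector $x$ of all the covariates. Let $T$ be the complement of $I_k$, and let
$$G=\{(1+f_x)/2:f\in\mathcal F\}\cap[0,1]^n .$$
This set contains the true vector $\pi$.

Let $h$ range over $1/2,1/4,\dots,h_0$, where $h_0\asymp n^{-1/6}$. For each $h$, take a smallest $h/8$-net of $G$ in the maximum norm. Let $\mathcal S_h$ consist of the sets $\{i:u_i-u_i'>h/2\}$, with $u,u'$ in the net. By (12) and Lemma A.3,
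$$\log(n|\mathcal S_h|)\le H_h:=Ch^{-4}\log^2n .$$
Choose $\hat\pi\in G$ such that
$$\Big|\sum_{i\in S\cap T}(A_i-\hat\pi_i)\Big|\le\sqrt{|S|H_h}\quad\text{for all }h\text{ and all }S\in\mathcal S_h. \tag{14}$$
If there is no such vector, take $\hat\pi_i=1/2$.

By Hoeffding's inequality, $\pi$ violates a given constraint with probability at most $2e^{-2H_h}$. Also, if $|S|\ge8H_h$, then $pr(|S\cap T|<|S|/4)\le e^{-H_h}$. With probability $1-O(n^{-1}\log n)$, none of these events occurs, and we assume this from now on.

Fix $h$. Let $u,u'$ be net points within $h/8$ of $\hat\pi,\pi$, and let $S=\{i:u_i-u'_i>h/2\}$. Then $S$ contains $\{i:\hat\pi_i-\pi_i>h\}$, and $\hat\pi_i-\pi_i>h/4$ on $S$. If $|S|\ge8H_h$, then (14) for $\hat\pi$ and for $\pi$ gives
$$h|S|/16\le\sum_{i\in S\cap T}(\hat\pi_i-\pi_i)\le2\sqrt{|S|H_h}.$$
So $|S|\le1024H_h/h^2$, and this bound also holds when $|S|<8H_h$. The same argument applies to $\pi-\hat\pi$. Therefore
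$$\sum_i(\hat\pi_i-\pi_i)^4\le nh_0^4+\sum_h(2h)^4\,\frac{2048H_h}{h^2}\le nh_0^4+Ch_0^{-2}\log^2n .\qquad\square$$

Let $\hat m$ minimize the average squared error on $T$ over $\mathcal F$, to within $1/n$. The second moment of $Y$ is bounded over $\mathcal P(\mathcal F)$. Truncate $Y$ at a level $t\ge1$, and use symmetrization and contraction. Given the split, this yields
$$E\|\hat m-m\|_{L_2(P)}^2\le C\{tR_{|T|}(\mathcal F)+1/t\}+1/n .$$
By (13) and Lemma A.3, $R_n\to0$. The covariates in $I_k$ are independent of $\hat m$ given the split, so A1 follows from Markov's inequality.

Choose $\eta_j\to0$ slowly enough that (5) holds with $\eta=\eta_j$ at sample size $j$. Let $J_k$ be the corresponding penalty for the design $(X_i)_{i\in I_k}$. The vectors $\Delta_k$ and $\Gamma_k/2$ are restrictions of members of $\mathcal F$. Hence (5), (9) and Lemma A.4 give A3 with $b_n=1$.

For A2, we use the contraction principle: multiplying the terms of a Rademacher sum by numbers in $[-1,1]$ at most doubles the tail probabilities of any seminorm of the sum (Ledoux and Talagrand, 1991, Theorem 4.4). Apply it, given the $|L_i|$, to the gauge of $\{J_k^*\le\eta_jj\}$, where $j=|I_k|$. It gives
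$$pr\{J_k^*(\Lambda L)>\eta_jj\mid\mathcal D_k\}\le2\eta_j .$$
Lemma A.1 now gives A2.

Theorem 3.1 thus applies along every sequence in $\mathcal P(\mathcal F)$, which gives the uniform statements. For unit weights, $\sigma^2\le B^3$. $\square$

### Proof of Theorem 3.3

*Step 1: a testing bound.* Let $X$ be uniform on $N$ points, and let $0<\gamma\le1/2$. For $(a,y)\in\{\pm1\}^2$ and $v\in\{\pm1\}^N$, define the conditional probability of $(2A-1,Y)=(a,y)$ given $X=x$ by
$$P_0:\ \frac{1+\gamma^2ay}4,\qquad\qquad P_v:\ \frac{(1+\gamma v_xa)(1+\gamma v_xy)}4 .$$
Under $P_0$, we have $m=2\pi-1=0$ and $\tau=2\gamma^2$. Under $P_v$, we have $m=2\pi-1=\gamma v$ and $\tau=0$. All these laws belong to $\mathcal P$, because $|\epsilon|\le2$ and $E(V^2\epsilon^2)\ge9/64$.

The likelihood ratio is $dP_v/dP_0=1+\gamma v_x(a+y)/(1+\gamma^2ay)$. Hence
$$E_0\Big(\frac{dP_v}{dP_0}\frac{dP_{v'}}{dP_0}\Big)=1+\frac{\beta\langle v,v'\rangle}N,\qquad\beta=\frac{2\gamma^2}{1+\gamma^2}.$$
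For a list $\mathcal V$ of sign vectors, let $\chi^2$ be the chi-squared divergence of the average of the laws $P_v^n$, $v\in\mathcal V$, from $P_0^n$. Then $1+\chi^2$ is at most the average of $\exp(n\beta\langle v,v'\rangle/N)$ over all pairs in the list. For independent uniform $v,v'$, this exponential has mean at most $\exp(2n^2\gamma^4/N)$.

Write $\gamma=\rho N^{-1/4}$ and $n=\lfloor N/\nu\rfloor$, with $\nu\ge1$. Draw a list of $\lceil\exp(3N\gamma^2)\rceil$ independent uniform sign vectors. The diagonal pairs contribute at most $\exp(-N\gamma^2)$ to the average. So some list of this size satisfies
$$\chi^2\le\exp(2\rho^4/\nu^2)-1+\exp(-\rho^2\sqrt N). \tag{15}$$
The full cube $\{\pm1\}^N$ also satisfies (15). The total variation distance is at most $\sqrt{\chi^2}/2$, while $\sqrt n\,\tau(P_0)\sim2\rho^2/\sqrt\nu$ as $n\to\infty$.

Suppose $0\in\mathcal F$. Say that $\mathcal F$ *contains $(N,\rho,\nu)$* if, on some $N$ points, it realizes $\gamma v$ for every $v$ in a list satisfying (15). We draw two consequences.

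(I) Suppose that, for a fixed $\rho>0$ and each positive integer $\nu$, the class contains $(N,\rho,\nu)$ for arbitrarily large $N$. Then no estimator is uniformly normal. Indeed, suppose one is, with $\sigma(P)\le\bar\sigma$. The probability of $\{\tilde\tau\le0\}$ tends to $1/2$ under the mixture. Under $P_0$, it is at most $\Phi\{-2\rho^2/(\bar\sigma\sqrt\nu)\}+o(1)$. Thus
$$\frac12-\Phi\Big(-\frac{2\rho^2}{\bar\sigma\sqrt\nu}\Big)\le\frac12\{\exp(2\rho^4/\nu^2)-1\}^{1/2}.$$
As $\nu\to\infty$, the left side has order $\nu^{-1/2}$ and the right side has order $\nu^{-1}$. This is a contradiction.

(II) Suppose that the class contains $(N_k,k,k^3)$ for every $k$, with $N_k/k^3\to\infty$. Then $\chi^2\to0$, whereas $\sqrt n\,\tau(P_0)\sim2\sqrt k\to\infty$. The two-hypothesis testing bound gives the inequality in (b).

*Step 2: a $q$-smooth norm on one block.* Fix $(N,\rho,\nu)$ with $\rho\ge1$, and take the list $\mathcal V$ of size $\lceil\exp(3N\gamma^2)\rceil$ from Step 1. Define two norms on $\mathbb C^N$. The unit ball of $\|\cdot\|_{(0)}$ is the absolutely convex hull of the vectors $\gamma v$, $v\in\mathcal V$, and of $\gamma$ times the coordinate vectors. The second norm is
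$$\|f\|_{(1)}=\|f\|_{\ell_8}/(\gamma N^{1/8}).$$
Put $\theta=2-2/q\in(0,1]$. For $\theta<1$, let $\|\cdot\|_{(\theta)}$ be the complex interpolation norm. In all cases, $\|\gamma v\|_{(\theta)}\le1$ for $v\in\mathcal V$.

We use two standard facts (Bergh and Löfström, 1976, Theorems 4.1.2 and 5.1.2). A linear map with endpoint norms $M_0,M_1$ has interpolated norm at most $M_0^{1-\theta}M_1^\theta$. Also, the vector-valued spaces $L_1(E_0)$ and $L_2(E_1)$ interpolate isometrically to $L_q(E_\theta)$, since $1/q=1-\theta+\theta/2$.

Consider the map $(f,g)\mapsto f+\zeta g/\sqrt7$, where $\zeta$ is a uniform sign. The triangle inequality and the 2-smoothness of $\ell_8$ give
$$E\|f+\zeta g/\sqrt7\|_{(0)}\le\|f\|_{(0)}+\|g\|_{(0)},\qquad E\|f+\zeta g/\sqrt7\|_{(1)}^2\le\|f\|_{(1)}^2+\|g\|_{(1)}^2 .$$
Interpolation gives the corresponding inequality with exponent $q$ for $\|\cdot\|_{(\theta)}$. So this norm satisfies (4) with $K=14$.

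Now take $j$ design points in the block, with repetitions allowed. Let $z\in\mathbb R^N$ be the sum of their coordinate vectors, each multiplied by an independent uniform sign. Then $E|z|^2=j$. Stars will denote dual norms. The maximal inequality for Rademacher sums gives
$$E\|z\|_{(0)*}^2\le C\gamma^2j\log(2|\mathcal V|)\le C\rho^4j .$$
Since $z$ has at most $\min(j,N)$ nonzero entries,
$$\|z\|_{(1)*}=\gamma N^{1/8}\|z\|_{\ell_{8/7}}\le\rho N^{-1/8}\min(j,N)^{3/8}|z|\le\rho j^{1/4}\min(1,j/N)^{1/8}|z| .$$
Interpolating the functional $\langle z,\cdot\rangle$ gives $\|z\|_{(\theta)*}\le\|z\|_{(0)*}^{1-\theta}\|z\|_{(1)*}^\theta$. With $\kappa=1/(2q)$, we have $1/2+\theta/4=1-\kappa$. Hölder's inequality therefore yields
$$(E\|z\|_{(\theta)*}^2)^{1/2}\le C\rho^2j^{1-\kappa}\min(1,j/N)^{\theta/8}, \tag{16}$$
with an absolute constant $C$.

*Step 3: proof of (a) and (b).* Let $\mathcal X$ be the disjoint union of blocks with parameters $(N_k,\rho_k,\nu_k)$. Take $N_k$ large enough that $\gamma_k\le1/2$ and $N_k/\nu_k\to\infty$. Let $\mathcal F$ consist of the real functions in the unit ball of the $\ell_q$-sum of the block norms. Summing over the blocks shows that (4) holds with $K=14$. The class contains every $(N_k,\rho_k,\nu_k)$.

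Suppose a design of size $n$ has $j_k$ points in block $k$. The dual norm is at most the $\ell_{q'}$-sum of the block dual norms, and hence at most their $\ell_2$-sum. Also, $\sum_kj_k^{2-2\kappa}\le n^{2-2\kappa}$. So (16) gives
$$R_n(\mathcal F)\le Cn^{-\kappa}\sup_k\big\{\rho_k^2\min(1,n/N_k)^{\theta/8}\big\}. \tag{17}$$

For (a), take $\rho_k=1$, and let $\nu_k$ take each positive integer value infinitely often. Then (17) and (I) apply.

For (b), we may assume $a_n\ge1$. Take $\rho_k=k$ and $\nu_k=k^3$. Choose $n_k$ so that $a_n\ge k^2$ for all $n\ge n_k$. Then enlarge $N_k$ so that $k^2(n_k/N_k)^{\theta/8}\le1$. The supremum in (17) is at most $a_n$ for every $n$, and (II) applies.

In both cases, (17) with $n=1$ shows that $\mathcal F$ is uniformly bounded. Hence it is $q$-smooth.

*Step 4: proof of (c).* Sufficiency is Theorem 3.2. For necessity, suppose that $R_n$ is not $o(n^{-1/4})$. By (13), $\mathrm{fat}(t)$ is not $o(t^{-4})$ as $t\to0$. So there are $\rho>0$ and arbitrarily large $N$ for which some $N$ points are $2\rho N^{-1/4}$-shattered.

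On these points, the convex hull of the finitely many vectors in (11) has support function at least $\rho N^{-1/4}\|\cdot\|_{\ell_1}$. It therefore contains the cube $[-\rho N^{-1/4},\rho N^{-1/4}]^N$. Thus $\mathcal F$ contains $(N,\rho,\nu)$ for every $\nu$, and (I) completes the proof. $\square$
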